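\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\str}{\mathcal{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\NN}{\widehat{\mathbb{N}}}
\newcommand{\Adm}{\mathrm{Adm}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\NP}{\textsc{NP}}
\newcommand{\coNP}{\textsc{coNP}}
\newcommand{\NEXP}{\textsc{NExpTime}}
\newcommand{\coNEXP}{\textsc{coNExpTime}}

\title{Fitting Partially-Observable Weighted Automata to Infinite Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A partially-observable deterministic weighted automaton (PODWA) adds up integer weights along its run and reports only the interval that contains the sum.
Boolean combinations of PODWA are in general not PODWA.
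We ask when they are and, more generally, when a single PODWA of any size is consistent with an infinite sample whose classes are such combinations.
For samples given over a common transition structure, with numbers in binary, the problem is \coNP-complete if every word is classified, and \coNEXP-complete if words may be left unclassified.
The latter problem becomes undecidable if the PODWA has to read words in the direction opposite to that of the sample.
In particular, separability of Parikh automata by PODWA is undecidable, although their regular separability is decidable.
\end{abstract}

\section{Introduction}
A quantitative specification judges a trace by a number, such as its cost.
Often the verdicts are known before the costs are.
A designer may know that a trace is bad if it has more requests than grants, or more than two retries per message, and still not know what a single request or retry should cost.

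Michaliszyn and Otop~\cite{MO} modelled this situation with partially-observable deterministic weighted automata (PODWA), which compute a sum of weights and disclose only an interval containing it.
They proved that fitting a PODWA with a given number of states to a finite sample is \NP-complete.
They also showed that some simple rules cannot be explained by any costs: the union of the PODWA languages ``more $c$ than $a$'' and ``more $c$ than $b$'' is not a PODWA language.

This leads to the question of the present paper.
\emph{Given verdicts described by rules, can one decide whether a single PODWA produces them?}
Neither the weights nor the states of that automaton are given, and their number is not bounded.

\subsection{Our framework}
A \emph{symbolic sample} lists languages $K_0,\dots,K_s$, and a PODWA \emph{fits} it if it returns the $i$th interval on all words of $K_i$.
Each $K_i$ is a Boolean combination of threshold conditions on sums of weights.
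The sample is \emph{total} if every non-empty word is in exactly one class.

All the sums are taken over one transition structure, which is part of the input, and numbers are written in binary.
Any Boolean combination of PODWA can be brought to this form by the product construction.
This takes polynomial time if the number of automata is fixed.

\subsection{Results}
We characterize the samples that can be fitted by a game in which cycles receive prices as they become frequent (Theorem~\ref{t:char}).
The characterization shows that only the number of intervals matters, and not their endpoints.
We then prove that:
\begin{itemize}
\item fitting total samples is \coNP-complete, and so is deciding whether the union of two PODWA languages is a PODWA language (Theorem~\ref{t:total}),
\item fitting arbitrary symbolic samples is \coNEXP-complete, already for two classes (Theorem~\ref{t:partial}), and
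\item fitting the reversal of a symbolic sample with two classes is undecidable (Theorem~\ref{t:undec}).
\end{itemize}
Thus, for total samples, asking whether \emph{some} PODWA fits is no harder than testing two given PODWA for equivalence, which is \coNP-complete~\cite{MO}.

\subsection{Related work}
The classes of a symbolic sample are languages of deterministic Parikh automata~\cite{KR}, and fitting two classes is a separability problem.
The closest results concern \emph{regular} separators.
Clemente, Czerwi\'nski, Lasota and Paperman~\cite{CCLP} proved that regular separability of Parikh automata is decidable, building on~\cite{CG}.
Collins, K\"ocher and Zetzsche~\cite{CKZ} showed that it is \coNP-complete, as is regularity of deterministic Parikh automata with quantifier-free constraints; decidability of regularity is due to~\cite{CFM}.
For deterministic automata both problems are special cases of ours (Remark~\ref{r:regular}).
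Regular separability has the same complexity for deterministic and nondeterministic automata.
Our results show that one counter in the separator makes the first case exponentially harder and the second undecidable.
To our knowledge, fitting PODWA to infinite samples has not been studied before.

From~\cite{CCLP,CKZ} we take the counting of simple cycles, and from~\cite{CKZ} the joint use of Dickson's lemma and solvability modulo every integer.
The profinite view of separation is due to Almeida~\cite{Almeida}.
Our lower bounds use three known encodings: of long bit strings by residues modulo primes~\cite{Haase}, of Horn rules by linear inequalities~\cite{DLR}, and of integers by points on a parabola~\cite{Monniaux}.

\section{Preliminaries}
\emph{Automata.}
A \emph{structure} is a complete deterministic finite automaton without an acceptance condition.
A \emph{deterministic weighted automaton} (DWA) $\aut$ is a structure with integer weights on transitions, and $\aut(w)$ is the sum of the weights along the run on $w$.
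A \emph{PODWA} is a pair $(\aut,S)$, where $S$ is a partition of $\Z$ into non-empty intervals, numbered $0,\dots,s$ in increasing order.
On a non-empty word $w$ it returns the number of the interval containing $\aut(w)$.
We assume $s\geq 1$.
A \emph{PODWA language} is a set $\set{w\in\Sigma^+ \mid \aut(w)>0}$.

A function on $\Sigma^*$ is \emph{regular} if it has a finite range and regular preimages.
A function $g\colon\Sigma^*\to\Q$ is \emph{additive} if $w\mapsto g(wa)-g(w)$ is regular for every letter $a$.
Additive functions include the regular ones and are closed under linear combinations.
If $g$ is additive with integer values, then $g$ modulo any fixed number is regular.
Moreover, some DWA computes $g$ on $\Sigma^+$: it uses the increments as weights and adds $g(\epsilon)$ on the transitions from a fresh initial state.

\medskip\noindent\emph{Pumping.}
Let $\aut$ have $n$ states and let $N=n!$.
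For words $u,c$, the state reached on $uc^N$ has a loop labelled $c^N$.
In a word $uc^Nv$, we call the position after $uc^N$ a \emph{site} for $c$.
Its \emph{price} is the weight of that loop divided by $N$, and does not depend on $v$.
Inserting $c^{Nt}$ at the site changes the value of the word by $Nt$ times the price.
It does not change the states at other positions, so the effects of insertions at several sites add up.

\medskip\noindent\emph{Convexity.}
We use Helly's theorem: if finitely many convex subsets of $\Q^d$ have an empty intersection, then at most $d+1$ of them do.
We also use the following fact~\cite[Chapter~17]{Schrijver}.
The solutions in $\N^d$ of a system of linear inequalities are covered by the sets
\[ b+P^*=\Big\{b+\sum_{p\in P}\alpha_p p \;\Big|\; \alpha\in\N^P\Big\}, \]
where $b\in\N^d$ is a solution, $P\subseteq\N^d$ consists of at most $d$ non-zero solutions of the homogeneous system, and the bit size of $b$ and $P$ is bounded by a fixed polynomial in the size of the system.
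We call these finitely many sets the \emph{pieces} of the system, and the elements of $P$ their \emph{periods}.

\medskip\noindent\emph{Profinite numbers.}
For $N\geq1$, let $x\sim_N y$ if $x=y$, or if $x,y\geq N$ and $x\equiv y \pmod N$.
Let $\NN$ be the profinite completion of $(\N,+)$.
Its elements are the natural numbers and the \emph{infinite} elements, each given by a compatible family of residues modulo all $N$.
A sum is infinite if and only if a summand is, and residues are added as usual.
The element $\omega=\lim k!$ satisfies $x+\omega=x$ for every infinite $x$.

The relations $\sim_N$ extend coordinatewise to congruences of finite index on $\NN^d$.
Their classes form a basis of a compact metrizable topology in which addition is continuous.
Every clopen set is a union of $\sim_N$-classes for some $N$.
We write $F(x)$ for the set of infinite coordinates of a vector $x$.

\begin{lemma}\label{l:equations}
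Consider a finite system of equations between affine expressions with coefficients in $\N$, and a set $J$ of its variables.
\begin{enumerate}
\item For every solution in $\NN$ that is infinite exactly on $J$, and every $N$, there is a solution in $\Z$ that is equal to it outside $J$ and congruent to it modulo $N$.
\item Deciding whether some solution in $\NN$ is infinite exactly on $J$ is in \NP.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix the finite values and substitute $r+NX'$ for each variable $X\in J$, where $r$ is the residue of its value.
The new system is solvable modulo every integer.
By the Smith normal form it is solvable in $\Z$, which gives the first claim.

For the second claim, two conditions are necessary.
Every equation has variables of $J$ with positive coefficients on both sides or on neither, and there is an integer solution that is non-negative outside $J$.
They are also sufficient, as we can replace the value of each variable of $J$ by the infinite element with the same residues.
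Both can be checked in \NP. \qed
\end{proof}

\section{Symbolic samples}
Fix a structure $\str$ with the initial state $q_0$ and the set of transitions $E$.
For a path $\pi$, the vector $\Psi(\pi)\in\N^E$ counts its transitions.
We identify a word with its run from $q_0$.

A \emph{symbolic sample} consists of $\str$ and formulas $\psi_0,\dots,\psi_s$, which are Boolean combinations of linear inequalities over $\N^E$ with integer coefficients written in binary.
Its \emph{classes} are $K_i=\set{w\in\Sigma^+\mid \Psi(w)\models\psi_i}$.
We may assume that the zero vector satisfies no $\psi_i$.
A PODWA with $s+1$ intervals \emph{fits} $K_0,\dots,K_s$ if it returns $i$ on every word of $K_i$.
The \emph{fitting problem} asks whether such a PODWA exists.
The sample is \emph{total} if its classes partition $\Sigma^+$.

A single inequality defines a PODWA language, and the value of a DWA with the structure $\str$ is linear in $\Psi(w)$.
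So the classes are exactly the Boolean combinations of PODWA languages.
A path from $q$ to $q'$ satisfies the \emph{flow equations} $\mathrm{in}(r)+[r=q]=\mathrm{out}(r)+[r=q']$ for all states $r$.
Hence formulas can also test the last state of a run.

\begin{example}\label{e:order}
Let $\str$ have one state and the letters $a,b,c,d$.
A word over $\set{a,c}$ is in $K_1$ if $\#a>\#c$, and in $K_0$ otherwise.
Words over $\set{a,d}$, $\set{b,c}$ and $\set{b,d}$ are classified likewise by $\#a>\#d$, by $\#b>\#c$ and by $\#b>2\#d$.
Other words are unclassified.
No weights on $\str$ fit this sample: the first three rules force $b$ and $d$ to have opposite non-zero weights, which contradicts the fourth.
A larger automaton does fit.
It gives the first letter it sees the weight $2$ (for $a,b$) or $-2$ (for $c,d$), and it chooses the weight of the second distinct letter when that letter appears.
\end{example}

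\begin{remark}\label{r:regular}
Languages $K,L\subseteq\Sigma^+$ are separable by a regular language if and only if a PODWA fits $\emptyset,K,L,\emptyset$.
Indeed, the two middle intervals are finite, so the value modulo a large number tells them apart.
Conversely, regular functions are additive.
\end{remark}

\noindent\emph{Pieces.}
A \emph{piece of class $i$} is a piece of a system that consists of the inequalities expressing a satisfying truth assignment to the atoms of $\psi_i$, and of the flow equations from $q_0$ to some state.
A word $w$ is in $K_i$ if and only if $\Psi(w)$ is in a piece of class $i$.
The periods of these pieces are \emph{circulations}, i.e., they satisfy $\mathrm{in}(r)=\mathrm{out}(r)$ for all $r$.

By Euler's theorem, the vectors of paths from $q$ to $q'$ are also a finite union of pieces: take the flow equations and prescribe a support whose transitions are all reachable from $q$ within it.
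Pieces of both kinds can be guessed and verified in polynomial time.
Our upper bounds use nothing else about the formulas.
As pieces can be projected, they hold for existential Presburger formulas as well.

\medskip\noindent\emph{Cycles.}
Let $C$ be the set of simple cycles of $\str$, identified with their vectors, and let $C(F)$ be the set of those contained in $F\subseteq E$.
Put $\Phi(m)=\sum_c m_c\,c$.
Every circulation in $\N^E$ supported in $F$ equals $\Phi(m)$ for some $m\in\N^{C(F)}$.

While reading $w$, erase each simple cycle as soon as it closes.
This leaves a simple path $\sigma(w)$ and yields a vector $m(w)\in\N^C$ of erased cycles, with $\Psi(w)=\Psi(\sigma(w))+\Phi(m(w))$.
The function $\sigma$ is regular, and so is the $\sim_N$-class of $m(w)$.

\section{A characterization}
Example~\ref{e:order} suggests a game.
An adversary extends the word and makes more and more transitions occur unboundedly often.
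Whenever new cycles consist of such transitions only, we have to give them prices, which cannot be changed later.

Let $Y_{q,q'}\subseteq\NN^E$ be the closure of the set of vectors of paths from $q$ to $q'$.
A \emph{position} is a pair $(q,x)$ with $x\in Y_{q_0,q}$.
A \emph{move} leads from $(q,x)$ to $(q',x+y)$, where $y\in Y_{q,q'}$.
The move relation is reflexive and transitive.
A \emph{pricing} at $x$ is a vector $\varphi\in\Q^{C(F(x))}$.

By compactness, the closure of a piece is obtained by letting the coefficients range over $\NN$.
A \emph{view} of $x$ of class $i$ is a representation $x=b+\sum_{p\in P}\alpha_p p$, where $b+P^*$ is a piece of class $i$ and $\alpha\in\NN^P$.
Let $I$ be the set of periods with infinite coefficients; the union of their supports is $F(x)$.
A \emph{direction} of the view is a vector $m\in\N^{C(F(x))}$ such that
\begin{equation}\label{eq:direction}
\Phi(m)=\sum_{p\in I}k_p\,p \qquad\text{for some } k\in\N^I.
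\end{equation}
It is \emph{proper} if all $k_p$ can be chosen positive.
Every view has a proper direction with the full support $C(F(x))$: subtract all these cycles from a large multiple of $\sum_{p\in I}p$, and decompose the rest.

A pricing $\varphi$ is \emph{admissible} at $x$ if it passes the following \emph{tests}.
\begin{description}
\item[(W)] If $m$ is a direction of a view of $x$ of class $i$, then $\varphi\cdot m\geq0$ when $i>0$, and $\varphi\cdot m\leq0$ when $i<s$.
\item[(S)] If $m,m'$ are proper directions of views of $x$ of classes $i>j$, and they have the same support, then $\varphi\cdot m>\varphi\cdot m'$.
\end{description}
Let $\Adm(x)$ be the set of admissible pricings.
We define the set $\Win(q,x)$ of \emph{winning} pricings by induction on $|E\setminus F(x)|$.
A pricing $\varphi$ belongs to it if for every move from $(q,x)$ to $(q',x')$:
\begin{itemize}
\item if $F(x')=F(x)$, then $\varphi\in\Adm(x')$, and
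\item if $F(x')\neq F(x)$, then $\varphi$ extends to an element of $\Win(q',x')$.
\end{itemize}
All these sets are convex, and $\Win(q,x)\subseteq\Adm(x)$.
The only pricing at the initial position $(q_0,0)$ is the empty vector.

\begin{theorem}\label{t:char}
For a symbolic sample, the following are equivalent:
\begin{enumerate}
\item some PODWA fits the sample,
\item $\Win(q_0,0)\neq\emptyset$,
\item for every partition $S$ of $\Z$ into $s+1$ intervals, some PODWA $(\aut,S)$ fits the sample.
\end{enumerate}
\end{theorem}
The third condition implies the first.
The remaining implications are Lemmas~\ref{l:necessary} and~\ref{l:sufficient}.

\subsection{From an automaton to prices}
\begin{lemma}\label{l:necessary}
If a PODWA $(\aut,S)$ fits the sample, then $\Win(q_0,0)\neq\emptyset$.
\end{lemma}
\begin{proof}
Let $N$ be the pumping constant of $\aut$.
For $a\in\N^E$, write $a\approx x$ if $a\sim_N x$ and $a$ equals $x$ outside $F(x)$.
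This relation is compatible with addition.
A word $u$ \emph{realizes} $(q,x,\varphi)$ if it leads $\str$ to $q$, satisfies $\Psi(u)\approx x$, and for each $c\in C(F(x))$ has a site of price $\varphi_c$ that follows $N$ traversals of $c$.
We show that in this case $\varphi\in\Win(q,x)$.
This suffices, because the empty word realizes the initial position with the empty pricing.

\emph{Realized pricings are admissible.}
Let $F=F(x)$.
For $n\in\N^{C(F)}$, let $u[n]$ be the word $u$ with $Nn_c$ traversals of each $c$ inserted at its site.
Then
\[ \Psi(u[n])=\Psi(u)+N\Phi(n) \qquad\text{and}\qquad \aut(u[n])=\aut(u)+N\varphi\cdot n. \]
Take a view of class $i$ with a proper direction $m$.
Replace its infinite coefficients by arbitrary integers congruent to them modulo $N$, and let $z\in\Z^E$ be the resulting vector.
The flow equations modulo $2$ show that the piece of the view has the end state $q$.
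Hence $r=(z-\Psi(u))/N$ is an integer circulation supported in $F$.

As $\Phi(m)$ has support $F$, for large $k$ we have $r+k\Phi(m)=\Phi(n')$ with $n'\in\N^{C(F)}$.
Put $n=n'-km$.
Then $z=\Psi(u)+N\Phi(n)$, and $n$ is non-negative outside the support of $m$.
For large $t$ we have $n+tm\geq0$, and the vector $z+tN\Phi(m)$ lies in the piece because $m$ is proper.
So $u[n+tm]\in K_i$.
For any direction $\tilde m$ of the view, the words $u[n+tm+t'\tilde m]$ with $t'\in\N$ are in $K_i$ as well.
Their values are bounded from below if $i>0$ and from above if $i<s$.
This proves (W).

For (S), Lemma~\ref{l:equations} allows us to choose the same $z$ for both views.
Since $m$ and $m'$ have the same support, we can use the same $n$.
For large $t$ we get $u[n+tm]\in K_i$ and $u[n+tm']\in K_j$.
The first word has the greater value, so $\varphi\cdot m>\varphi\cdot m'$.

\emph{Realized pricings are winning.}
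We use induction on $|E\setminus F|$.
Consider a move to $(q',x')$ with $x'=x+y$, and choose a path $v$ from $q$ to $q'$ with $\Psi(v)\approx y$.
If $F(x')=F$, then $uv$ realizes $(q',x',\varphi)$, and so $\varphi\in\Adm(x')$.
Otherwise, every $c\in C(F(x'))\setminus C(F)$ contains a transition of $F(y)$, which occurs in $v$.
For each such $c$, insert $N$ traversals of $c$ into $v$ at such an occurrence.
This preserves $\Psi(uv)\approx x'$ and the prices of the sites in $u$.
The new word realizes $(q',x',\varphi')$ for an extension $\varphi'$ of $\varphi$, which is winning by induction. \qed
\end{proof}

\subsection{From prices to an automaton}
Prices only have to classify the words of large positive or negative value, provided that a finite automaton can classify the rest.
We call $g\colon\Sigma^*\to\Q$ \emph{adequate} on $R\subseteq\Sigma^*$ if there are $B\in\N$ and a regular function $h\colon\Sigma^*\to\set{0,\dots,s}$ such that for all $i$ and all $w\in R\cap K_i$:
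\[ g(w)>B\Rightarrow i=s, \qquad g(w)<-B\Rightarrow i=0, \qquad |g(w)|\leq B\Rightarrow i=h(w). \]
For a pricing $\varphi$ at $x$, put $g_\varphi(w)=\sum_{c\in C(F(x))}\varphi_c\,m_c(w)$.

\begin{lemma}\label{l:local}
If $\varphi\in\Adm(x)$, then $g_\varphi$ is adequate on $\Psi^{-1}(V)$ for some clopen set $V$ containing $x$.
\end{lemma}
\begin{proof}
Consider words $w_k\in K_i$ with $\Psi(w_k)\to x$.
Passing to a subsequence, we can ensure that:
\begin{itemize}
\item $\sigma(w_k)$ is constant,
\item all $\Psi(w_k)$ lie in one piece of class $i$, with coefficient vectors $\alpha^k$ that converge in $\NN^P$, and
\item every coordinate of $\alpha^k$ and of $m(w_k)$ is constant or strictly increasing.
\end{itemize}
Call such a sequence \emph{tame}.
The limit of $\alpha^k$ gives a view of $x$ whose infinite coefficients are the increasing ones.
Each difference $m(w_{k+1})-m(w_k)$ is a proper direction of this view.
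By (W), along a tame sequence $g_\varphi$ does not decrease if $i>0$, and does not increase if $i<s$.

It follows that the first two implications hold for some $B$ on some neighbourhood of $x$.
Otherwise we would find a tame sequence with $i<s$ and $g_\varphi\to+\infty$, or with $i>0$ and $g_\varphi\to-\infty$.
Fix this $B$.

We claim that for some $N$, the class of a classified word $w$ with $\Psi(w)\sim_N x$ and $|g_\varphi(w)|\leq B$ is determined by the $\sim_N$-class of $m(w)$.
This gives $h$ and $V$.
If the claim fails, take $N=k!$ for $k=1,2,\dots$ and pass to a subsequence.
We obtain classes $i>j$ and tame sequences $w_k\in K_i$ and $w'_k\in K_j$ for which $m(w_k)$ and $m(w'_k)$ are equivalent for larger and larger $N$.
So the same coordinates increase in both.
As $g_\varphi$ takes finitely many values in $[-B,B]$, we may assume that it is constant on each sequence.
Then $m(w_2)-m(w_1)$ and $m(w'_2)-m(w'_1)$ are proper directions with the same support, and $\varphi$ vanishes on both.
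This contradicts (S). \qed
\end{proof}

\begin{lemma}\label{l:sufficient}
If $\Win(q_0,0)\neq\emptyset$, then for every $S$ with $s+1$ intervals some PODWA $(\aut,S)$ fits the sample.
\end{lemma}
\begin{proof}
\emph{A finite strategy.}
For every triple $\nu=(q,x,\varphi)$ with $\varphi\in\Win(q,x)$ we construct a finite tree with the root $\nu$.
Its children are triples with larger sets $F$, whose pricings extend $\varphi$.
The node $\nu$ carries a clopen set $U_\nu\ni x$ and finitely many clopen \emph{cells}.
A word $u$ \emph{enters} $\nu$ if it leads to $q$ and $\Psi(u)\in U_\nu$.
We require that:
\begin{enumerate}
\item[(a)] for each cell $V$, the function $g_\varphi$ is adequate on $\Psi^{-1}(V)$, and the coordinates outside $F(x)$ are finite and constant on $V$;
\item[(b)] if $u$ enters $\nu$, then every word $uv$ enters a child of $\nu$ or has its vector in a cell of $\nu$.
\end{enumerate}
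We use induction on $|E\setminus F(x)|$.
For a move to $(q',x')$ with $F(x')=F(x)$, Lemma~\ref{l:local} gives a clopen set around $x'$, which we shrink to satisfy (a).
For any other move we take the tree of a winning extension $\nu'=(q',x',\varphi')$, with its set $U_{\nu'}$.
For each $q'$, these sets cover the compact set $x+Y_{q,q'}$, and we keep a finite subcover.
All the sets we keep are unions of $\sim_N$-classes for a common $N$.
Let $U_\nu$ be the $\sim_N$-class of $x$.
If $u$ enters $\nu$, then $\Psi(uv)\sim_N x+\Psi(v)$, where $v$ is read from $q$.
This gives (b).

\emph{An additive function.}
Take the tree of the initial position.
While reading a word, keep a current node, starting at the root.
After each prefix, including the empty one, descend to the first child that the prefix enters, for as long as there is one.
Let $\nu(w)$ be the resulting node.
The function $\nu$ is regular.
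By (b), $\Psi(w)$ lies in a cell of $\nu(w)$.
By (a), there is a constant $M$ such that $m_c(w)\leq M$ whenever $c$ has no price at $\nu(w)$.

Let $g(w)=g_\varphi(w)$, where $\varphi$ is the pricing at $\nu(w)$.
Let $\varphi'$ be the pricing at $\nu(wa)$.
Since $\varphi'$ extends $\varphi$, the increment $g(wa)-g(w)$ has two parts.
One is the price in $\varphi'$, if any, of the cycle closed by $a$.
The other is $\sum_c\varphi'_c\,m_c(w)$ over the newly priced cycles, whose counts are at most $M$.
Both are regular functions of $w$, so $g$ is additive.
By (a), $\Sigma^*$ can be partitioned into finitely many regular sets on each of which $g$ is adequate.
After scaling, $g$ has integer values.

\emph{The automaton.}
Choose a number $t_i$ in the $i$th interval of $S$.
For a word $w$, take $B$ and $h$ from the set containing it, and let $r(w)\in[-B,B]$ be congruent to $g(w)$ modulo $2B+1$.
The function
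\[ (t_s-t_0)\,\big(g(w)-r(w)\big)+t_{h(w)} \]
is additive, so it is computed by a DWA.
It equals $t_{h(w)}$ if $|g(w)|\leq B$.
It is at least $t_s$ if $g(w)>B$, and at most $t_0$ if $g(w)<-B$.
Hence the PODWA fits the sample. \qed
\end{proof}

\section{The complexity of fitting}

\subsection{Total samples}
A total sample leaves almost no freedom in the choice of prices.
Call $x$ \emph{critical} if it has views of two different classes.
Call a pricing \emph{flat} if it comes from weights on $\str$, i.e., $\varphi_c=\ell\cdot c$ for some $\ell\in\Q^E$.

\begin{lemma}\label{l:rigid}
Let the sample be total and let $(q,x)$ be a position.
If $x$ is not critical, then $\Adm(x)$ is $\set{\varphi\mid\varphi\geq0}$, $\set{\varphi\mid\varphi\leq0}$ or $\set{0}$.
If $x$ is critical, then $\Adm(x)$ is empty or consists of the positive multiples of one flat pricing.
\end{lemma}
\begin{proof}
Let $F=F(x)$.
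If $F=\emptyset$, then $x$ is the vector of a word, so it is not critical and $\Adm(x)=\set{0}$.
Assume $F\neq\emptyset$.
We first show that every $m\in\N^{C(F)}$ has a positive multiple that is a direction of some view of $x$.

Take words $w_k$ that use all transitions of $F$, with $\Psi(w_k)\to x$.
The vectors $\Psi(w_k)+t\,k!\,\Phi(m)$, for $t\in\N$, belong to non-empty words.
By totality, one piece contains them for infinitely many $t$.
Dickson's lemma, applied to the coefficients, shows that a positive multiple of $\Phi(m)$ is a sum of periods of this piece.
These periods are supported in $F$.
The same piece occurs for infinitely many $k$, so $x$ is in its closure.
We obtain the required view by adding $\omega$ to the coefficients of all periods supported in $F$.

If all views have the same class, then there are no tests (S), and the first claim follows from (W).

Let $x$ be critical and $\varphi\in\Adm(x)$.
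Views of classes $i>j$ have proper directions $m,m'$ of full support.
We have $\varphi\cdot m\geq0\geq\varphi\cdot m'$, and the two numbers differ.
So $\varphi$ has entries of both signs, and $\varphi\cdot m_0=0$ for some $m_0$ with positive rational entries.

Let $\varphi'\in\Adm(x)$, and let $m_1,m_2\geq0$ be rational vectors with $\Phi(m_1)=\Phi(m_2)$.
Suitable multiples of $m_1$ and $m_2$ are directions of one view.
If $\varphi\cdot m_1>0$, this view has class $s$, and so $\varphi'\cdot m_2\geq0$.
Symmetrically, $\varphi\cdot m_1<0$ implies $\varphi'\cdot m_2\leq0$.

Apply this to $\varphi'=\varphi$ and $m_{1,2}=m_0\pm\varepsilon d$, where $\Phi(d)=0$.
We get $\varphi\cdot d=0$, so $\varphi$ is flat.
Next, apply it to an arbitrary $\varphi'\in\Adm(x)$ and $m_1=m_2$ close to $m_0$.
We get that $\varphi'$ vanishes on the hyperplane $\varphi\cdot m=0$, and that $\varphi'=\lambda\varphi$ with $\lambda\geq0$.
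Finally, $\lambda>0$ because $\varphi'$ also has entries of both signs. \qed
\end{proof}

Consequently, two plays suffice to refute a total sample.
A \emph{conflict} is a position $(q,x)$ with moves to $(q_1,x_1)$ and $(q_2,x_2)$ such that no $\varphi_1\in\Adm(x_1)$ and $\varphi_2\in\Adm(x_2)$ agree on $C(F(x))$.

\begin{lemma}\label{l:conflict}
A PODWA fits a total sample if and only if there is no conflict.
\end{lemma}
\begin{proof}
If $\Win(q_0,0)\neq\emptyset$, then every position has a winning pricing; when $F(x)=\emptyset$, this follows from the transitivity of moves.
A winning pricing at $(q,x)$ extends to admissible ones at $x_1$ and at $x_2$.
So there is no conflict.

Assume that there is no conflict.
Call a pricing at $(q,x)$ \emph{safe} if it extends to an element of $\Adm(x_1)$ for every move to a position $(q_1,x_1)$.
The initial pricing is safe, since an empty set $\Adm(x_1)$ would give a conflict.
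We show that after any move to $(q',x')$, a safe $\varphi$ has a safe extension.
By induction, safe pricings are then winning, and Theorem~\ref{t:char} applies.

If no move from $(q',x')$ reaches a critical vector, extend $\varphi$ by zeros.
This is safe by Lemma~\ref{l:rigid}.
Otherwise, let a move reach a critical $x_1$.
Extend $\varphi$ to $\varphi_1\in\Adm(x_1)$, and let $\varphi'$ be the restriction of $\varphi_1$ to $C(F(x'))$.
Consider any move from $(q',x')$ to $(q_2,x_2)$.
As there is no conflict, some element of $\Adm(x_2)$ agrees on $C(F(x'))$ with an element of $\Adm(x_1)$, which is a positive multiple of $\varphi_1$.
After scaling, it extends $\varphi'$. \qed
\end{proof}

\begin{theorem}\label{t:total}
The fitting problem for total symbolic samples is \coNP-complete.
So is the problem of whether the union of two PODWA languages, given with weights in binary, is a PODWA language.
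\end{theorem}
\begin{proof}
The second problem reduces to the first by the product construction and Theorem~\ref{t:char}.
For the upper bound, we show that conflicts can be found in \NP.

First, the definition of a conflict does not change if we allow only flat $\varphi_1,\varphi_2$.
Suppose that agreeing admissible pricings exist.
If neither $x_1$ nor $x_2$ is critical, take both to be $0$.
If both are critical, the pricings are flat.
Let only $x_1$ be critical, with $\varphi_1$ given by $\ell$.
If $\Adm(x_2)=\set{0}$, then $\varphi_2$ is flat.
Otherwise, replace $\varphi_2$ by the flat pricing that uses $\ell$ on $F(x)$ and a large weight of the appropriate sign on all other transitions.

For a flat pricing given by $\ell$, the tests (W) are equivalent to the inequalities $\ell\cdot p\geq0$ or $\ell\cdot p\leq0$ for the periods $p\in I$ of the views.
Any two views have proper directions with the same support.
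Therefore, given (W), the tests (S) are equivalent to the inequalities $\ell\cdot\sum_{p\in I}p>\ell\cdot\sum_{p\in I'}p$ for pairs of views of classes $i>j$.
So a conflict means that a finite system in $(\ell_1,\ell_2)\in\Q^{2|E|}$ is infeasible.
It consists of these inequalities for $x_1$ and $x_2$, and of the equations $\ell_1\cdot c=\ell_2\cdot c$ for $c\in C(F(x))$.
By Helly's theorem, at most $2|E|+1$ of its constraints are already infeasible.

The algorithm guesses these constraints with the pieces of their views, and checks infeasibility by linear programming.
It also guesses pieces whose closures contain $x$ and the increments of the two moves, and it guesses which coordinates and coefficients are infinite.
The existence of matching values is a system of equations over $\NN$ of polynomial size, which is checked by Lemma~\ref{l:equations}.

For hardness we use subset sum, as~\cite{MO} does for equivalence.
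Given positive integers $a_1,\dots,a_k$ and a target $\theta>0$, let $M>\theta+\sum_i a_i$.
A DWA $\aut$ over $\set{a,b}$ subtracts $\theta$ on its first transition, and for $i\leq k$ adds $a_i$ if the $i$th letter is $a$.
Each later $a$ adds $M$, and each later $b$ subtracts $M$.
The language $\set{w\in\Sigma^+\mid\aut(w)\neq0}$ is a union of two PODWA languages.
If the instance has no solution, it equals $\Sigma^+$.

Otherwise, let $u\in\set{a,b}^k$ encode a solution, and suppose that a PODWA recognizes the union.
It rejects $ua^Nb^N$, and it accepts after inserting either $a^N$ or $b^N$ at its site.
So both prices are positive, and it accepts $ua^{2N}b^{2N}$, which is a contradiction. \qed
\end{proof}

\subsection{Partial samples}
When words may be left unclassified, prices need not be flat.
Exponentially many cycles can then be priced independently, and the sample can impose a linear program on their prices.
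We start with the upper bound.

\begin{lemma}\label{l:upper}
The fitting problem is in \coNEXP.
\end{lemma}
\begin{proof}
\emph{Small tests.}
For a view, the non-negative solutions $(m,k)$ of the equation in~\eqref{eq:direction} form a cone defined by a system of exponential size.
Every support that occurs in this cone is attained by an integer point of exponential bit size.
Call a test \emph{small} if its directions come from such points.
An extreme ray is determined by its support, so the small tests (W) imply all tests (W).

Given (W), a test (S) fails exactly when $\varphi\cdot m=\varphi\cdot m'=0$.
If a linear function of constant sign on the cone vanishes at a point, then it vanishes at all points with the same support.
So if a test (S) fails, then a small one fails.
Thus $\Adm(x)$ is defined by small tests, which come from a finite set of inequalities.
By induction on $|E\setminus F(x)|$, there are only finitely many distinct sets $\Win(q,x)$.

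\emph{Small fragments of the game.}
A \emph{fragment} at $(q,x)$ is a finite list of moves.
A move to $(q',x')$ carries a small test at $x'$ if $F(x')=F(x)$, and a fragment at $(q',x')$ otherwise.
A \emph{solution} of a fragment is a pricing that passes the listed tests and extends to a solution of each listed fragment.
The solutions form a convex set containing $\Win(q,x)$.

We claim that for every convex set $H$ disjoint from $\Win(q,x)$, there is a fragment with no solution in $H$ in which all lists have length at most $|C|+1$.
The set $\Win(q,x)$ is an intersection of finitely many convex sets, each given by a small test or by the projection of some $\Win(q',x')$.
By Helly's theorem, there are $r\leq|C|+1$ of them with $H\cap A_1\cap\dots\cap A_r=\emptyset$.

We process these sets one by one.
Let $A_j$ be the projection of $\Win(q',x')$.
The extensions of the pricings in $H\cap\bigcap_{i\neq j}A_i$ form a convex set disjoint from $\Win(q',x')$.
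Apply the claim to this set by induction, and replace $A_j$ by the projection of the set of solutions of the resulting fragment.
The sets remain convex, and their intersection with $H$ remains empty.
This proves the claim.

\emph{The algorithm.}
By Theorem~\ref{t:char}, no PODWA fits if and only if some fragment at $(q_0,0)$ has no solution.
Fragments have depth at most $|E|+1$, and $|C|\leq2^{|E|}$.
By the claim, $2^{O(|E|^2)}$ moves suffice.

We guess such a fragment except for the values in $\NN$.
That is, we guess its shape, its states, the pieces of the moves and views, the directions, and which coordinates and coefficients are infinite.
These data determine a linear program of exponential size, with one variable for each node and newly priced cycle, that is feasible exactly when the fragment has a solution.
We check that it is infeasible.
The existence of matching values is a system of equations over $\NN$ of exponential size, which we check by Lemma~\ref{l:equations}. \qed
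\end{proof}

For the lower bound, the sample has to constrain a few prices in words that contain sites for all cycles.
Otherwise the automaton could use different prices for different constraints, as in Example~\ref{e:order}.
We therefore allow arbitrary irrelevant cycles, and we end the word with enough copies of a letter $\circ$ to outweigh them.

\begin{theorem}\label{t:partial}
The fitting problem for symbolic samples is \coNEXP-complete.
It is hard already for two disjoint classes.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:upper}, it remains to prove hardness.
Let $Z\in\NEXP$.
Given an input $z$, we construct a sample that can be fitted if and only if $z\notin Z$.

\emph{A family of linear programs.}
For $j\in\N$, let $\beta_j$ be the string of length $2^n$ whose $p$th bit says whether $p$ divides $j$.
The bits at prime positions can be set arbitrarily by the choice of $j$.
For a suitable $n$ polynomial in $|z|$, there are enough of them to hold a certificate.
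So there is a deterministic machine, running in time exponential in $|z|$, that accepts $(z,\beta_j)$ for some $j$ if and only if $z\in Z$.

Its tableau gives \emph{atoms} $g\in\set{0,1}^d$, with $d$ polynomial in $|z|$, \emph{rules} $g_1\wedge g_2\wedge g_3\to g_0$, a goal atom $g_*$, and a set of \emph{facts} for each $j$.
The machine accepts $(z,\beta_j)$ if and only if $g_*$ is derivable from the facts for $j$.
A circuit computable from $z$ in polynomial time recognizes the rules.
Another one says whether an atom is a fact always, never, when $p\mid j$, or when $p\nmid j$, and outputs $p$.
For a given $j$, consider the following system in the unknowns $v_i(g)$, where $0\leq i\leq3$:
\begin{align}
v_0(g)+v_i(g)&\leq0 &&\text{for all atoms $g$ and $i=1,2,3$,}\label{eq:copy}\\
v_0(g_0)+v_1(g_1)+v_2(g_2)+v_3(g_3)&\geq0 &&\text{for all rules,}\label{eq:rule}\\
v_0(g)&\geq0 &&\text{for all facts $g$,}\label{eq:fact}\\
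v_0(g_*)&<0.\label{eq:goal}
\end{align}
By induction, \eqref{eq:copy}--\eqref{eq:fact} imply $v_0(g)\geq0$ for every derivable $g$.
So the system is infeasible if $g_*$ is derivable.
Otherwise it has a \emph{standard solution}: all $v_i(g)$ are $0$ for derivable $g$, while $v_0(g)=-1$ and $v_1(g)=v_2(g)=v_3(g)=1$ for all other $g$.

\emph{The sample.}
A \emph{block} $\langle i,g\rangle$ is a letter naming its type $i\in\set{0,1,2,3}$, followed by the bits of $g$.
Classified words have the form $a^j\#\,u\,\tau\,{\circ}^t\,e$.
Here $u$ is a sequence of blocks, $\tau$ is one of the letters $\geq$, $\leq$ and $!$, and $e$ is a word over auxiliary letters.
The structure reads each type of block on a separate chain of $d$ states.
So the transition counts give the number $n_i$ of blocks of type $i$, and the number of those with a given bit at a given position.

Each inequality of the system has a left-hand side $\sum_{i\in J}v_i(g_i)$ with $0\in J$.
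For this inequality, put
\[ \err(u)=\sum_{i\in J}\big(d_i+|n_i-n_0|\big)+\sum_{i\notin J}n_i, \]
where $d_i$ is the sum of the Hamming distances between $g_i$ and the atoms of the blocks of type $i$.
We classify words as follows.
\begin{itemize}
\item If $\tau$ is $\geq$, the word is in $K_1$ when $e$ certifies that $t>\err(u)$ for some inequality~\eqref{eq:rule} or~\eqref{eq:fact} of the system for $j$.
\item If $\tau$ is $\leq$, the word is in $K_0$ when $e$ certifies that $t>\err(u)$ for some inequality~\eqref{eq:copy}.
\item If $\tau$ is $!$, the word is in $K_1$ when $t>\sum_i n_i$, and in $K_0$ when $t\leq n_0-\err(u)$ for the inequality~\eqref{eq:goal}.
\end{itemize}
The certificate is given by the numbers of occurrences of the auxiliary letters.
It contains $J$, the bits of the $g_i$, the values of the gates of the circuits, and the summands of $\err(u)$, with each $d_i$ split by bit position.
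For a fact it also contains a division $j=pk+r$ with $0\leq r<p$, together with the product of $k$ with each bit of $p$.
A quantifier-free formula of polynomial size verifies all of this.
Note that a certificate remains valid if we add to $u$ the same number of copies of each block $\langle i,g_i\rangle$ with $i\in J$.

\emph{Correctness.}
Let $z\notin Z$.
A DWA stores $j$ modulo $\mathrm{lcm}(1,\dots,2^n)$ and gives each block $\langle i,g\rangle$ the weight $v_i(g)$ of the standard solution for $j$.
The letter $\circ$ has weight $-1$ after $\leq$, and weight $1$ otherwise.
All other weights are $0$.
For each inequality, the weight of $u$ differs from $n_0\sum_{i\in J}v_i(g_i)$ by at most $\err(u)$.
It is also at least $-\sum_i n_i$.
Hence the value is positive on $K_1$ and non-positive on $K_0$.

Conversely, let a PODWA fit the sample, and fix any $j$.
Let $u$ contain $N$ consecutive copies of every block, and let $v_i(g)$ be the price of the site for $\langle i,g\rangle$ in $a^j\#u$.
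For each inequality~\eqref{eq:copy}--\eqref{eq:fact}, complete $a^j\#u$ to a word that is classified because of this inequality.
Pumping its blocks equally keeps the word in its class, so the prices satisfy the inequality.
Finally, $a^j\#\,u\,!\,{\circ}^t$ is in $K_1$ for a large $t$, and pumping $\langle0,g_*\rangle$ eventually moves it to $K_0$.
This gives~\eqref{eq:goal}.
So the system is feasible for every $j$, and $z\notin Z$. \qed
\end{proof}

\subsection{Reversed samples}
Lemma~\ref{l:upper} relies on prices being chosen at most $|E|$ times during a play.
If the sample is evaluated from right to left, it can compare the last two of arbitrarily many segments of a word.
The PODWA does not know which segments will be the last, so its prices in all consecutive segments have to be related.
We use these relations to simulate a counter machine.

Consider a deterministic two-counter machine.
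A \emph{mode} $e$ consists of a state and of the information which counters are zero.
It determines the next state and an update of each counter by $-1$, $0$ or $1$; a zero counter is never decremented.
Halting states loop without updates.
The machine is \emph{bounded} if its run from the initial state with zero counters visits finitely many configurations.
Boundedness is undecidable, since halting is undecidable~\cite{Minsky} but can be decided by simulation for bounded machines.

We use vectors with five coordinates $\mu_e,\xi_{e,1},\eta_{e,1},\xi_{e,2},\eta_{e,2}$ for each mode $e$.
The \emph{code} of a configuration with the mode $e$ and the counters $c_1,c_2$ has
\[ (\mu_e,\xi_{e,i},\eta_{e,i})=\big(1,\;c_i,\;c_i(c_i+1)/2\big) \qquad\text{for } i=1,2, \]
and zeros elsewhere.
On such triples, incrementing is the linear map $(\mu,\xi,\eta)\mapsto(\mu,\xi+\mu,\eta+\xi+\mu)$, and decrementing is $(\mu,\xi,\eta)\mapsto(\mu,\xi-\mu,\eta-\xi)$.
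Let $L_e$ be the linear map on five coordinates that performs the updates of $e$.
Consider the following conditions on rational vectors $v^{k,l}$, where $k,l\in\N$.
\begin{description}
\item[(P)] All the vectors are non-negative.
\item[(I)] In $v^{0,0}$, the coordinate $\mu_{\mathrm{in}}$ of the initial mode is positive, and all others are $0$.
\item[(A)] Let $v=v^{k,0}$ and $v'=v^{k+1,0}$.
For each state $q$, the sum of $v'_e$ over the modes with the state $q$ equals the sum of $L_ev_e$ over the modes whose next state is $q$.
Moreover, $\xi'_{e,i}=0$ if $e$ says that the counter $i$ is zero, and $\xi'_{e,i}\geq\mu'_e$ otherwise.
\item[(B)] Let $v=v^{k,l}$ and $v'=v^{k,l+1}$.
Then $\mu'_e=\mu_e$, $\;\xi'_{e,i}\geq\xi_{e,i}-\mu_e$ and $\eta'_{e,i}\leq\eta_{e,i}-\xi_{e,i}$ for all $e,i$.
\end{description}
Condition (A) alone would allow a configuration to be split among several modes.
Condition (B) prevents this.

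\begin{lemma}\label{l:machine}
These conditions have a solution with finitely many distinct vectors if and only if the machine is bounded.
In that case there is an integer solution, with $\mu_{\mathrm{in}}=1$ in $v^{0,0}$, such that a finite automaton reading $a^kb^l$ computes $v^{k,l}$.
\end{lemma}
\begin{proof}
If the machine is bounded, let $v^{k,0}$ be the code of its $k$th configuration.
Obtain $v^{k,l+1}$ from $v^{k,l}$ by decrementing the triples with $\xi>0$ and keeping the others.
This solution has all the stated properties.

Conversely, take any solution, scaled so that $v^{0,0}$ is the code of the initial configuration.
We show by induction that $v^{k,0}$ is the code of the $k$th configuration, which proves the lemma.
By (B) and (P), each triple of $v^{k+1,0}$ satisfies
\[ h_l(\mu,\xi,\eta):=\eta-l\xi+\tbinom{l}{2}\mu\geq0 \qquad\text{for all } l\in\N. \]
Let the next configuration be $(q,c_1,c_2)$.
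By (A) and (P), the vector $v^{k+1,0}$ vanishes on the modes of other states.
Fix $i$ and let $c=c_i$.
The triples of the counter $i$ in the modes of $q$ add up to $(1,c,c(c+1)/2)$.
Both $h_c$ and $h_{c+1}$ vanish on this sum, so they vanish on every summand.
This gives $\xi=c\mu$ and $\eta=\mu\,c(c+1)/2$ in each of them.

By the last part of (A), a mode that is wrong about a counter being zero has $\mu=0$, and so all its coordinates vanish.
Only the correct mode remains. \qed
\end{proof}

\begin{theorem}\label{t:undec}
Given a symbolic sample with two disjoint classes, it is undecidable whether some PODWA fits the reversals of its classes.
\end{theorem}
\begin{proof}
We construct languages $K_0,K_1$ whose reversals form a symbolic sample, and which can be fitted if and only if the machine is bounded.

\emph{The sample.}
Let $\Delta$ contain letters $z$ and $\bar z$ for every coordinate $z$.
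Extend the vectors to $\Delta$ by the conditions $v(z)+v(\bar z)=0$.
A \emph{body} is a word $u_0\gamma_1u_1\cdots\gamma_ru_r$ with \emph{segments} $u_i\in\Delta^*$ and with $\gamma_1\cdots\gamma_r=a^kb^l$ for some $k,l$.
Its last segment corresponds to $v^{k,l}$.

Apart from $\mu_{\mathrm{in}}>0$, the conditions can be written as finitely many inequalities $\alpha\cdot v\geq0$ or $\alpha\cdot v\leq0$.
Here $\alpha$ is a non-zero vector of natural numbers, indexed by pairs $\zeta$ of a letter of $\Delta$ and one of the last two segments.
The inequalities from (I) apply to bodies with $r=0$, those from (A) to bodies with $\gamma_r=a$, those from (B) to bodies with $\gamma_r=b$, and the others to all bodies.

For each inequality $\tau$, fix an index $\pi$ with $\alpha_\pi>0$.
Let $n_\zeta$ be the letter counts in the last two segments of a body, where a missing segment counts as empty.
Put
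\[ \err=\sum_{i\leq r-2}|u_i|+\sum_\zeta|\alpha_\pi n_\zeta-\alpha_\zeta n_\pi|. \]
We use $\tau$ as a letter.
If $\tau$ applies to a body $w$ and $t>\err$, then $w\,\tau\,{\circ}^t$ is in $K_1$ when $\tau$ has the sign $\geq$, and in $K_0$ when it has the sign $\leq$.
In addition, let $u\in\Delta^*$ have $n$ occurrences of $\mu_{\mathrm{in}}$.
The word $u\,!\,{\circ}^t$ is in $K_0$ if $t\geq|u|$, and in $K_1$ if $t<2n-|u|$.

The two languages are disjoint.
A structure reading from right to left can check the shape of the word, remember $\tau$ and $\gamma_r$, and use separate transitions for the last segment, the previous one, and the rest.
Absolute values are eliminated by case distinction.
So the reversals of $K_0,K_1$ form a symbolic sample.

\emph{Correctness.}
Let the machine be bounded.
Take the solution from Lemma~\ref{l:machine}, and let $M$ be its largest entry.
A DWA weighs the letters of each segment by the corresponding vector $v^{k,l}$.
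It gives $\circ$ the weight $M$ after an inequality with $\geq$, the weight $-M$ after one with $\leq$, and the weight $-1$ after $!$.
All other weights are $0$.
The weight of a body differs from $(n_\pi/\alpha_\pi)\,\alpha\cdot v$ by at most $M\cdot\err$.
The weight of a single segment $u$ lies between $2n-|u|$ and $|u|$.
Hence the value is positive on $K_1$ and non-positive on $K_0$.

Conversely, let a PODWA fit $K_0,K_1$.
Let $u$ be the concatenation of the $N$th powers of all letters of $\Delta$.
Define $v^{k,l}$ as the vector of prices of the sites in the last segment of $u(au)^k(bu)^l$.
It depends only on the state in which that segment starts, so there are finitely many such vectors.
The prices in the previous segment form the previous vector, since prices do not depend on the suffix.

If $\tau$ applies to this body, append $\tau\,{\circ}^t$ with $t>\err$.
Pumping the sites $\zeta$ in proportion to $\alpha_\zeta$ does not change $\err$, so the word stays in its class.
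Therefore the prices satisfy $\tau$.
Finally, $u\,!\,{\circ}^{|u|}$ is in $K_0$, and pumping $\mu_{\mathrm{in}}$ eventually moves it to $K_1$, so this price is positive.
By Lemma~\ref{l:machine}, the machine is bounded. \qed
\end{proof}

Reversing the transitions of a structure gives a nondeterministic automaton in which every word has exactly one run ending in $q_0$.
So the languages above are recognized by Parikh automata that are unambiguous in the sense of~\cite{CFM}.

\begin{corollary}
It is undecidable whether two disjoint languages of unambiguous Parikh automata can be separated by a PODWA language.
\end{corollary}

\section{Conclusions}
We have shown that one can decide whether verdicts given by Boolean combinations of PODWA come from a single PODWA.
Over a common structure, the problem is \coNP-complete for total samples and \coNEXP-complete in general.
For reversed partial samples it is undecidable.

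When a fitting automaton exists, it can be found by enumeration, because checking a candidate reduces to Presburger arithmetic.
Our construction uses compactness and does not bound the size of this automaton, so a tight bound remains to be found.
We also leave open whether fitting is decidable for reversed samples that are total.

\begin{thebibliography}{99}
\bibitem{Almeida} J.~Almeida. Some algorithmic problems for pseudovarieties. \emph{Publ. Math. Debrecen} 54, 1999.
\bibitem{CFM} M.~Cadilhac, A.~Finkel, P.~McKenzie. Unambiguous constrained automata. \emph{Int. J. Found. Comput. Sci.} 24(7):1099--1116, 2013.
\bibitem{CG} C.~Choffrut, S.~Grigorieff. Separability of rational relations in $A^*\times\N^m$ by recognizable relations is decidable. \emph{Inf. Process. Lett.} 99(1):27--32, 2006.
\bibitem{CCLP} L.~Clemente, W.~Czerwi\'nski, S.~Lasota, C.~Paperman. Regular separability of Parikh automata. \emph{ICALP}, 2017. arXiv:1612.06233.
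\bibitem{CKZ} E.~Rojas Collins, C.~K\"ocher, G.~Zetzsche. The complexity of separability for semilinear sets and Parikh automata. arXiv:2410.00548.
\bibitem{DLR} D.~Dobkin, R.~J. Lipton, S.~Reiss. Linear programming is log-space hard for P. \emph{Inf. Process. Lett.} 8(2), 1979.
\bibitem{Haase} C.~Haase. Subclasses of Presburger arithmetic and the weak EXP hierarchy. \emph{CSL-LICS}, 2014.
\bibitem{KR} F.~Klaedtke, H.~Rue\ss. Monadic second-order logics with cardinalities. \emph{ICALP}, 2003.
\bibitem{MO} J.~Michaliszyn, J.~Otop. Deterministic weighted automata under partial observability. \emph{JELIA}, LNAI 14281, 2023.
\bibitem{Minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Monniaux} D.~Monniaux. On the decidability of the existence of polyhedral invariants in transition systems. \emph{Acta Informatica} 56(4), 2019.
\bibitem{Schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
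\end{thebibliography}
\end{document}
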